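\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Almost-Linear Posterior Sampling for Well-Specified\\
Hierarchical Poisson--Mat\'ern Models}
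\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Labels: \textit{SGLMM, Gaussian Process, Hyperparameters, Surrogates, Sampling Complexity}

\begin{abstract}
\noindent
A sampler for a hierarchical spatial model can have cheap iterations and still
need very many of them. We bound the total cost of a posterior draw. The model
has Poisson counts at $N$ sites, a fixed number of bounded covariates with
Gaussian coefficients, and a Mat\'ern field of any fixed smoothness, whose
variance and range have a hyperprior on a compact set. For all $\varepsilon>0$
and $c\ge1$, we sample hyperparameters, coefficients and field jointly in
$O(N^{1+\varepsilon})$ operations. The total variation error is $O(N^{-c})$ on
average over data generated by the model. The sites may lie anywhere in
$\R^D$, provided they are $N^{-c}$ apart, so infill, increasing-domain and
clustered designs are all covered. No warm start is needed, and the posterior
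need not be log-concave or close to Gaussian. The proof compares the counts
with Gaussian observations in both directions: the counts can be generated from
slightly more precise Gaussian data, and they determine the covariance almost
as well as those data do.
\end{abstract}

\section{Motivation}

We study the cost of one draw from the posterior $\Pi(\cdot\mid y)$ of
$(\psi,\beta,u)$ in the spatial generalised linear mixed model (SGLMM)
\begin{equation}\label{eq:model}
\begin{gathered}
\psi\sim\Pi_0,\qquad \beta\sim\cN(0,I_p),\qquad u\mid\psi\sim\cN(0,K_\psi),\\
\eta=A\beta+u,\qquad y_i\mid\eta\sim\mathrm{Poisson}(e^{\beta_0+\eta_i}),
\quad i=1,\dots,N.
\end{gathered}
\end{equation}
Here $K_\psi$ is the Mat\'ern covariance matrix of sites
$s_1,\dots,s_N\in\R^D$, and $\psi=(\sigma^2,\rho)$ collects its variance and
range. The rows $a_i$ of $A$ are covariates, $\beta$ is independent of
$(\psi,u)$, the offset $\beta_0$ is known, and the counts are independent given
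$\eta$. This is the standard model for geostatistical counts \cite{DTM}. Three
features make it expensive: $K_\psi$ is dense, the likelihood is not Gaussian,
and $\psi$ is unknown.

Much is known about the first two. Linear Gaussian problems admit fast
factorisations \cite{SSO} and multigrid samplers \cite{KMS}, under regularity
assumptions on the operator and the discretisation. For fixed $\psi$ the
posterior is log-concave. Such targets can be sampled with small powers of the
dimension \cite{ALZ,CCLZ}, at a price in the condition number, and even with
subpolynomially many queries if they are well conditioned and computation is
free \cite{OAI}.

These results do not extend to unknown $\psi$. The joint posterior is not
log-concave, and its shape depends on the design. When the sites fill a bounded
region and $D\le3$, variance and range cannot be estimated separately
\cite{Zhang}, and the posterior follows a thin curved ridge. Samplers that
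alternate between field and hyperparameters can slow down severely as the
problem grows \cite{ABPS}. Reparametrisations \cite{CRS,MA} help in practice,
but we know of no almost-linear cost bound for them. Laplace, Vecchia and
variational methods \cite{RMC,ZK,WK} gain speed by changing the target.

Kutri and Scheichl \cite{KS} recently introduced DART, a surrogate transition
method in which a quadratic penalty localises the proposals. They combine it
with a spectral parametrisation of the field and apply it to \eqref{eq:model}
without covariates, obtaining log-linear cost per iteration. Their mixing
theorem concerns smooth, strongly log-concave targets and does not bound the
number of iterations for this model. This leaves open the question behind their
application: can the \emph{whole} computation be done in about the time needed
to read the data?

\subsection*{Contributions}

The main contribution is an affirmative answer for data generated by the model,
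using a new sampler. If the hyperprior has compact support, the covariates are
bounded and the sites are polynomially separated, Theorem~\ref{thm:main} gives
a draw from the joint posterior in $O(N^{1+\varepsilon})$ operations, with mean
error smaller than any prescribed inverse power of $N$. The target has the
exact Mat\'ern covariance. The exponent is optimal up to $\varepsilon$, because
the output has $N$ entries. To our knowledge, this is the first almost-linear
guarantee for a spatial model with both a non-Gaussian likelihood and unknown
covariance parameters. Statistical concentration has been used before to obtain
polynomial sampling bounds \cite{BC,NW}, through Gaussian or log-concave
approximations of the posterior. Neither is assumed here.

The second contribution is the statistical fact behind this bound. Under the
same assumptions, Poisson counts determine $K_\psi$ as accurately as Gaussian
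observations with unit noise, up to a factor $N^\varepsilon$, and an estimator
with this accuracy can be computed in almost linear time
(Proposition~\ref{prop:locate} and Remark~\ref{rem:optimal}). This holds in
every direction of the parameter space, including directions that the design
barely identifies.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:method} describes the
sampler and states the results, which are proved in Section~\ref{sec:proofs}.
Fast linear algebra for scattered sites is developed in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms,
and $\|\cdot\|$ and $\fro{\cdot}$ for the operator and Frobenius norms. The
symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, the sites,
the covariates and the hyperprior. Between symmetric matrices they refer to the
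order of quadratic forms. We take $N$ large throughout and set
\[
\gamma=N^\tau,\qquad R=(\log N)^{2/3},
\]
where $\tau>0$ is a small constant. Thus $e^{kR}=N^{o(1)}$ for each fixed $k$.
The exponent in $\gamma^{O(1)}$ depends only on $D$ and the Mat\'ern smoothness,
and never on $\tau$.

An event has \emph{overwhelming probability} if it fails with probability
$O(N^{-k})$ for every $k$. An error is \emph{negligible} if, for any prescribed
$k$, it can be made $O(N^{-k})$ by adjusting constants that do not affect the
power of $\gamma$ in the cost.

For a random variable $X$ and a number $b\ge0$, we write $X\prec b$ if
$\|X\|_{L^q}\le C_{q,\delta}N^\delta b$ for all $q\ge1$ and $\delta>0$. This
relation is preserved by sums, products, maxima over polynomially many
variables, and conditional $L^q$ norms. It implies $|X|\le\gamma b$ with
overwhelming probability.

\subsection{Mat\'ern Covariances}

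Fix $\nu>0$ and put $\alpha=\nu+D/2$. Then $(K_\psi)_{ij}=k_\psi(s_i-s_j)$,
where
\begin{equation}\label{eq:matern}
k_\psi(x)=\frac{\sigma^2}{\Gamma(\nu)}\int_0^\infty
t^{\nu-1}\exp\Big(-t-\frac{|x|^2}{4\rho^2t}\Big)\,dt .
\end{equation}
The spectral density is a constant multiple of
$\sigma^2\rho^{-2\nu}(\rho^{-2}+|\xi|^2)^{-\alpha}$. Let $\psi$ range over a
compact rectangle $\Theta\subset(0,\infty)^2$. Uniformly on $\Theta$, the
kernel is positive, decays exponentially, and satisfies
$k_\psi(0)-k_\psi(x)\lesssim|x|^{2\nu'}$ with $\nu'=\min\{\nu,1/2\}$.

Let $K_*$ be the covariance matrix at some fixed point of $\Theta$. We measure
distances between hyperparameters by
\begin{equation}\label{eq:dist}
d(\psi,\psi')=\fro{B^{-1/2}(K_\psi-K_{\psi'})B^{-1/2}},\qquad B=I+K_* .
\end{equation}
This is the natural distance if $u$ is observed with standard Gaussian noise.
The logarithm of the spectral density is Lipschitz in $\psi$, uniformly in
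$\xi$. Hence $\pm(K_\psi-K_{\psi'})\lesssim|\psi-\psi'|K_*$, and
\begin{equation}\label{eq:lip}
K_\psi\asymp K_*,\qquad
d(\psi,\psi')+\tv{\cN(0,K_\psi)-\cN(0,K_{\psi'})}\lesssim\sqrt N\,|\psi-\psi'|.
\end{equation}

By \eqref{eq:matern}, $k_\psi(x)$ is analytic and bounded on a complex
neighbourhood of $\Theta$ that does not depend on $x$. A function that is
analytic and of size $N^{O(1)}$ there is reproduced, with negligible error, by
its Chebyshev interpolant of degree $O(\log N)$. After $O(\log^2N)$
evaluations, further values of such a function therefore have polylogarithmic
cost.

\subsection{Cost and Accuracy}

We charge unit cost for real arithmetic, comparisons, rounding, elementary
functions, and scalar uniform or Gaussian draws. The \emph{mean error} of a
sampler with output law $\widehat\Pi(\cdot\mid y)$ is
\[
\E\,\tv{\widehat\Pi(\cdot\mid y)-\Pi(\cdot\mid y)},
\]
where $y$ is drawn from the model. Suppose that two joint laws of parameters
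and data are within $\delta$ in total variation. Then so are their data
marginals, and by the triangle inequality their posteriors are within $2\delta$
on average. Consequently,
\begin{equation}\label{eq:transfer}
\text{the mean errors of a sampler under the two laws differ by at most }3\delta.
\end{equation}

\section{Localisation by Surrogate Data}\label{sec:method}

In \cite{KS}, as in the proximal sampler \cite{LST}, a Gaussian factor of
precision $\gamma$ localises a transition. We insert such a factor between the
predictor and the counts. Let $L(k\mid t)$ be the probability of $k$ under
$\mathrm{Poisson}(e^{\beta_0+t})$. To compensate for the Gaussian factor, we
run the heat equation backwards to a fixed order $m$:
\begin{equation}\label{eq:Ltilde}
\tilde L(k\mid t)=(1-\gamma^{-m})\sum_{j=0}^{m-1}
\frac{(-1)^j}{j!\,(2\gamma)^j}\,\partial_t^{2j}L(k\mid t)
\qquad\text{if }|t|\le R,\ k\le e^{2R},
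\end{equation}
and $\tilde L(k\mid t)=0$ otherwise. Lemma~\ref{lem:surrogate} shows that
$\tilde L(\cdot\mid t)$ is a sub-probability. We assign the missing mass to an
extra symbol.

\begin{definition}[Surrogate Model]
Draw $(\psi,\beta,u)$ and form $\eta$ as in \eqref{eq:model}. Draw surrogate
data $z\sim\cN(\eta,\gamma^{-1}I)$, and then independent
$y_i\sim\tilde L(\cdot\mid z_i)$.
\end{definition}

This is an approximate Gaussian augmentation, in the tradition of \cite{AC,FW}.
Related deconvolution kernels are used for reductions between statistical
models in \cite{LBP}. The name comes from Murray and Adams \cite{MA}. In
contrast to their construction, here $y$ depends on the parameters \emph{only}
through
\[
z\mid\psi\sim\cN(0,C_\psi),\qquad C_\psi=K_\psi+AA^\top+\gamma^{-1}I .
\]

Let $Z(\psi)$ be the probability of the observed $y$ in the surrogate model. It
is intractable, but its ratios are accessible by path sampling \cite{GM}. Given
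$\psi_0$ and $\psi_1$, draw $t$ uniformly from $[0,1]$ and put
$C_t=(1-t)C_{\psi_0}+tC_{\psi_1}$. Draw $z$ from its posterior given $y$ under
the prior $\cN(0,C_t)$, and draw $z'\sim\cN(0,C_t)$ independently. Set
\begin{equation}\label{eq:W}
W(\psi_0,\psi_1)=q_t(z)-q_t(z'),\qquad
q_t(z)=\tfrac12\ip{C_t^{-1}z,(K_{\psi_1}-K_{\psi_0})C_t^{-1}z}.
\end{equation}
The $t$-derivative of the log-density of $\cN(0,C_t)$ at $z$ is
$q_t(z)-\E q_t(z')$. Therefore
\begin{equation}\label{eq:path}
\E[W(\psi_0,\psi_1)\mid y]=\log Z(\psi_1)-\log Z(\psi_0).
\end{equation}
No determinant has to be computed.

For distant $\psi_0$ and $\psi_1$, the variance of $W$ can be of order $N$, and
averaging it away would cost $N^2$ operations. We show that $W$ has size
$\gamma^{O(1)}$ when both points are within $d$-distance $\gamma^{O(1)}$ of the
hyperparameter that generated the data. We also show that the counts identify a
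region of this size. The sampler thus has four stages.
\begin{enumerate}
\item Compute an estimate $\hat\psi$ that is accurate in the distance $d$.
\item Divide a $d$-neighbourhood of $\hat\psi$ into $\gamma^{O(1)}$ groups on
which $\log Z$ is nearly constant, and estimate these constants from
\eqref{eq:path}.
\item Use the estimates as an envelope to draw $\psi$ by rejection.
\item Draw $(\beta,u)$ given $\psi$, by alternating with updates of $z$.
\end{enumerate}

\subsection{A Cost Guarantee for the Joint Posterior}

\begin{condition}\label{cond}
The quantities $D\ge1$, $p\ge0$, $\nu>0$, $\beta_0\in\R$, $c\ge1$ and the
compact rectangle $\Theta\subset(0,\infty)^2$ are fixed. Moreover:
\begin{enumerate}
\item The sites satisfy $|s_i-s_j|\ge N^{-c}$ for $i\ne j$, and the covariates
satisfy $|a_i|\le c$.
\item The hyperprior $\Pi_0$ is supported in $\Theta$. At unit cost, one can
compute the mass it gives to a rectangle and sample from it conditioned on a
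rectangle.
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond} and let $\varepsilon>0$. There is a randomised
algorithm that uses at most $CN^{1+\varepsilon}$ operations and whose output
$(\psi,\beta,u)$ has law $\widehat\Pi(\cdot\mid y)$ satisfying
\[
\E\,\tv{\widehat\Pi(\cdot\mid y)-\Pi(\cdot\mid y)}\le CN^{-c},
\]
where $y$ is distributed according to \eqref{eq:model}. The constant $C$
depends only on $\varepsilon$ and the fixed quantities in Condition~\ref{cond}.
\end{theorem}

The average over the parameters can be removed. So can the compact support, at
the price of accuracy.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Assume Condition~\ref{cond}, and let $\Pi_0$ be a fixed hyperprior
with density bounded away from zero on $\Theta$. For each $\varepsilon>0$ there
is an algorithm of cost $O(N^{1+\varepsilon})$ with the following property. If
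$y$ is generated from \eqref{eq:model} with any fixed values
$\psi^\dagger\in\Theta$ and $\beta^\dagger\in\R^p$, then
$\tv{\widehat\Pi(\cdot\mid y)-\Pi(\cdot\mid y)}\le N^{-c}$ with probability
$1-O(N^{-c})$.
\item[(b)] Assume Condition~\ref{cond}, except that $\Pi_0$ is any fixed
probability measure on $(0,\infty)^2$, accessible in the same way. For all
fixed $\delta,\varepsilon>0$, mean error $\delta+O(N^{-c})$ is attained at cost
$O(N^{1+\varepsilon})$, with constants depending also on $\delta$ and $\Pi_0$.
\end{enumerate}
\end{corollary}

Part (b) includes the penalised complexity prior used in \cite{KS}.

\begin{remark}\label{rem:optimal}
By Lemma~\ref{lem:surrogate}, data processing and \eqref{eq:CB} below, the laws
of $y$ given $\psi$ and given $\psi'$ are within $O(\gamma\,d(\psi,\psi'))$ in
total variation, up to a negligible term. Points at distance $N^{-\varepsilon}$
therefore cannot be told apart. Proposition~\ref{prop:locate} estimates $\psi$
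to distance $N^{\varepsilon}$. In this sense $d$ describes what the counts
reveal about $\psi$, for every design in Condition~\ref{cond}.
\end{remark}

\subsection{Practical Aspects}

The theorem identifies the exponent of $N$. Its constants grow quickly as
$\varepsilon$ decreases, and we make no claim about performance at moderate
$N$. It also gives no mixing bound for the Metropolis-within-Gibbs scheme of
\cite{KS}.

The accuracy guarantee uses that the data come from the model, and it does not
cover arbitrary count vectors. The first stage uses the factorial moments of
the Poisson law and the continuity of the field. Binary responses, a nugget and
unknown smoothness are not treated.

\section{Proofs}\label{sec:proofs}

We first analyse the surrogate model and the estimator $W$, and then construct
$\hat\psi$. Section~\ref{sec:final} assembles the sampler. We use repeatedly
that each $\eta_i$ and $u_i$ is Gaussian with bounded variance given $\psi$.
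Hence $|\eta|_\infty+|u|_\infty\le R/4$ with overwhelming probability, and
$e^{k(|\eta|_\infty+|u|_\infty)}\prec1$ for each fixed $k$.

By Lemma~\ref{lem:algebra}, every matrix-vector product, linear solve and
Gaussian draw below costs $N\gamma^{O(1)}$ and has negligible error. We treat
these operations as exact. The draws can be coupled with exact ones, and each
use of a computed number below tolerates a negligible perturbation.

\subsection{Properties of the Surrogate Model}

\begin{lemma}\label{lem:surrogate}
The function $\tilde L$ is non-negative and $\sum_k\tilde L(k\mid t)\le1$. For
$k\le e^{2R}$ and $|t|<R$,
\begin{equation}\label{eq:curv}
\kappa:=\tfrac12e^{\beta_0-R}\le-\partial_t^2\log\tilde L(k\mid t)
\le2e^{\beta_0+R}.
\end{equation}
For each $\psi$, the laws of $(\beta,u,y)$ in the surrogate model and in
\eqref{eq:model} differ by at most $N^{1+o(1)}\gamma^{-m}$ in total variation.
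\end{lemma}

\begin{proof}
The ratio $\partial_t^jL/L$ is a polynomial in $k$ and $e^{\beta_0+t}$, and is
therefore bounded by $N^{o(1)}$ on the range in \eqref{eq:Ltilde}. It follows
that $\tilde L/L-1$ and its first two derivatives are at most
$N^{o(1)}/\gamma$ in absolute value. This gives positivity. It also gives
\eqref{eq:curv}, since $-\partial_t^2\log L=e^{\beta_0+t}$.

We have $\sum_{k\ge0}\partial_t^jL(k\mid t)=0$ for $j\ge1$. The Poisson mean is
at most $e^{\beta_0+R}$, so the terms with $k>e^{2R}$ contribute less than any
power of $1/N$. The factor $1-\gamma^{-m}$ thus makes the total mass at most
one.

Let $|t|\le R-1$, $k\le e^{2R}$ and $\zeta\sim\cN(0,\gamma^{-1})$. On
$\{|\zeta|\le1\}$, expand $\partial_t^{2j}L(k\mid t+\zeta)$ about $t$ with a
remainder of order $2(m-j)$. The complementary event has probability at most
$2e^{-\gamma/2}$. Inserting the Gaussian moments yields
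\[
\E\tilde L(k\mid t+\zeta)=\sum_{j+l<m}
\frac{(-1)^j}{j!\,l!\,(2\gamma)^{j+l}}\,\partial_t^{2(j+l)}L(k\mid t)
+O(N^{o(1)}\gamma^{-m}).
\]
By the binomial theorem, the sum equals $L(k\mid t)$. To conclude, add the
errors over $k\le e^{2R}$ and over the $N$ sites, and use that
$|\eta|_\infty\le R-1$ with overwhelming probability.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let the covariance $K$ of $u$ be a convex combination of two matrices $K_\psi$,
and let $y$ be a count vector with $|y|_\infty\le e^{2R}$. The surrogate
posterior of $(\beta,u,z)$ can be sampled with negligible total variation error
at cost $N\gamma^{O(1)}$.
\end{lemma}

\begin{proof}
Put $C=K+AA^\top+\gamma^{-1}I$. Starting from $z=0$, alternate between the two
conditional laws. To sample $(\beta,u)$ given $z$, draw $(\beta',u',z')$ from
the prior and return
\[
\beta=\beta'+A^\top C^{-1}(z-z'),\qquad u=u'+KC^{-1}(z-z').
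\]
The law $\mu_\eta$ of $z$ given $(\beta,u)$ is a product of the densities
proportional to $\tilde L(y_i\mid t)e^{-\gamma(t-\eta_i)^2/2}$. Their
potentials have curvature in $[\gamma+\kappa,2\gamma]$ on $[-R,R]$. Each is
sampled at polylogarithmic cost by locating the mode and using rejection
\cite{Dev}.

The chain contracts as the proximal sampler does \cite{LST}. With common random
numbers, the first step maps a difference in $z$ to a difference in $\eta$
through the matrix $I-\gamma^{-1}C^{-1}$, which has norm at most one. For the
second step, let $\mathcal W$ be the quadratic Wasserstein distance between
$\mu_\eta$ and $\mu_{\eta'}$. Talagrand's inequality for strongly log-concave
measures \cite{BGL} gives
\[
(\gamma+\kappa)\mathcal W^2
\le\mathrm{KL}(\mu_\eta\|\mu_{\eta'})+\mathrm{KL}(\mu_{\eta'}\|\mu_\eta)
=\gamma\ip{\eta-\eta',\E_{\mu_\eta}z-\E_{\mu_{\eta'}}z}
\le\gamma|\eta-\eta'|\,\mathcal W .
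\]
Each sweep thus contracts the Wasserstein distance to stationarity by
$\gamma/(\gamma+\kappa)$. This distance is initially at most $2R\sqrt N$, and
after $\lceil\gamma^2\rceil$ sweeps it is below every power of $1/N$. The same
display shows $\mathrm{KL}(\mu_\eta\|\mu_{\eta'})\le\gamma|\eta-\eta'|^2$. By
Pinsker's inequality, one more sweep makes $z$ accurate in total variation. We
finish with a draw of $(\beta,u)$.
\end{proof}

\subsection{Bounding the Likelihood Ratio Estimator}

The posterior used in \eqref{eq:W} belongs to a covariance that did not
generate the data. We control it by two changes of measure.

\begin{lemma}\label{lem:W}
Let $y$ be drawn from the surrogate model given $\psi$. Suppose that
$d(\psi,\psi_0)$ and $d(\psi,\psi_1)$ are at most $\Delta_1$, where
$\Delta_1\ge1$. Then
\[
W(\psi_0,\psi_1)\prec\gamma^3\Delta_1^2\,d(\psi_0,\psi_1).
\]
\end{lemma}

\begin{proof}
We may fix $t$ and assume $d(\psi_0,\psi_1)>0$. By \eqref{eq:lip},
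\begin{equation}\label{eq:CB}
C_t\asymp C_\psi,\qquad C_t\gtrsim\gamma^{-1}B .
\end{equation}
Hence $M=C_t^{-1/2}(K_{\psi_1}-K_{\psi_0})C_t^{-1/2}$ satisfies
$\fro M\lesssim\gamma\,d(\psi_0,\psi_1)$. Put $X=|W|/(2\fro M)$. It suffices to
show that $\|X\|_{L^q}\le C_q\gamma^2\Delta_1^2$ for each $q$.

Suppose first that $y$ is generated from surrogate data with law $\cN(0,C_t)$,
and write $\E_t$ for the corresponding expectation. Then $z$ and $z'$ are
independent with law $\cN(0,C_t)$. Thus $W$ has the law of
$\ip{\zeta,M\zeta'}$ for independent standard Gaussian vectors $\zeta,\zeta'$,
and
\[
\E_te^{\theta W}=\det(I-\theta^2M^2)^{-1/2}\le(1-\theta^2\fro M^2)^{-1/2}
\qquad\text{for }|\theta|\,\fro M<1 .
\]
In particular $\E_te^X\le3$.

Now let $z^\circ\sim\cN(0,C_\psi)$ be the surrogate data that actually
generated $y$. Let $f$ be the density of $\cN(0,C_\psi)$ with respect to
$\cN(0,C_t)$, and let $\bar f$ be the likelihood ratio of the two resulting
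laws of $y$. Decompose
\[
X=\log f(z^\circ)+\log\frac{\bar f(y)}{f(z^\circ)}+\log\frac{e^X}{\bar f(y)} .
\]
Both models use the same kernel $\tilde L$. Therefore
\[
\E\frac{\bar f(y)}{f(z^\circ)}=\E_t\bar f(y)=1,\qquad
\E\frac{e^X}{\bar f(y)}=\E_te^X\le3 .
\]
By Markov's inequality, each of the last two terms in the decomposition exceeds
$v$ with probability at most $3e^{-v}$. The first term has the law of
\[
\tfrac12\sum_k(\mu_k-1)(\zeta_k^2-1)+\tfrac12\sum_k(\mu_k-1-\log\mu_k),
\]
where $\mu_k$ are the eigenvalues of $C_t^{-1/2}C_\psi C_t^{-1/2}$. By
\eqref{eq:CB} and the triangle inequality, $\mu_k\asymp1$ and
$\sum_k(\mu_k-1)^2\lesssim\gamma^2\Delta_1^2$. The $L^q$ norm of the first term
is thus at most $C_q\gamma^2\Delta_1^2$. Since $X\ge0$, these upper bounds
prove the claim.
\end{proof}

\subsection{Locating the Hyperparameters}

In this subsection the data follow the original model \eqref{eq:model},
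conditioned on $\psi$. If we observed $u$ plus centred noise, we could estimate
$K_\psi$ by least squares. The counts are instead unbiased for a multiple of
$e^{\eta}$. We treat this non-linearity in two ways. Where sites are crowded, a
rough pilot estimate allows us to remove it to high order. The remaining sites
are so thinly spread that it can be left in place.

Partition $\R^D$ into cubes of side $\gamma^{-1/\nu'}$. Within each cube, apply
pivoted Gram--Schmidt to the vectors $(1,a_i)$ of its sites. This selects a
\emph{batch} of at most $p+1$ sites, such that the vector of any other site is
a linear combination of theirs with coefficients bounded by $2^p$. Remove the
batch and repeat, until $\lceil\gamma^2\rceil$ batches have been removed or the
cube is empty. Let $\cS$ be the set of all removed sites and $\cC$ its
complement. A unit cube contains $O(\gamma^{2+D/\nu'})$ sites of $\cS$. By the
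exponential decay of the kernel,
\begin{equation}\label{eq:rows}
\max_i\sum_{j\in\cS}(K_\psi)_{ij}\le\Lambda:=\gamma^{3+D/\nu'}
\qquad\text{for all }\psi\in\Theta .
\end{equation}

Define $x_i=u_i$ for $i\in\cC$ and $x_i=e^{u_i-\sigma^2/2}-1$ for $i\in\cS$.
The vector $x$ is centred, and its covariance matrix is
\[
(\Sigma_\psi)_{ij}=
\begin{cases}
\exp((K_\psi)_{ij})-1,& i,j\in\cS,\\
(K_\psi)_{ij},&\text{otherwise.}
\end{cases}
\]
With blocks indexed by $\cC$ and $\cS$, put
\[
\tilde B=\diag(B_{\cC\cC},I),\qquad T=\tilde B^{-1/2},\qquad
w=Tx,\qquad G_\psi=T\Sigma_\psi T .
\]

\begin{lemma}\label{lem:geometry}
We have $\|G_\psi\|\lesssim\Lambda$ and
\begin{equation}\label{eq:Gd}
\Lambda^{-1}d(\psi,\psi')\lesssim\fro{G_\psi-G_{\psi'}}
\lesssim\Lambda\,d(\psi,\psi').
\end{equation}
Moreover, for every deterministic $N\times N$ matrix $M$,
\begin{equation}\label{eq:w}
|Mw|\prec\sqrt\Lambda\,\fro M,\qquad
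\ip{w,Mw}-\tr(MG_\psi)\prec\Lambda\fro M .
\end{equation}
\end{lemma}

\begin{proof}
A positive semidefinite matrix with two blocks is at most twice its block
diagonal. With \eqref{eq:rows}, this shows that $B$, $K_\psi$ and $\Sigma_\psi$
are all $\lesssim\Lambda\tilde B$, which bounds $\|G_\psi\|$. Conversely, split
a vector as $v=v_\cC+v_\cS$. Then $|v_\cS|\le|B^{1/2}v|$ and
\[
|B^{1/2}v_\cC|\le|B^{1/2}v|+\sqrt{1+\Lambda}\,|v_\cS| ,
\]
so $\tilde B\lesssim\Lambda B$. Hence $\fro{T(K_\psi-K_{\psi'})T}$ is within a
factor $O(\Lambda)$ of $d(\psi,\psi')$. The matrices $T(K_\psi-K_{\psi'})T$ and
$G_\psi-G_{\psi'}$ differ only in the block $\cS\times\cS$. There $T$ is the
identity, and their entries are comparable because the exponential is
bi-Lipschitz on bounded intervals. This proves \eqref{eq:Gd}.

Write $u=K_\psi^{1/2}\zeta$ with $\zeta$ standard Gaussian. The Jacobian of
$u\mapsto x$ is diagonal and equals the identity on $\cC$, so it commutes with
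$T$. The Jacobian of $\zeta\mapsto w$ therefore has operator norm at most
$e^{|u|_\infty}\|TK_\psi^{1/2}\|\prec\sqrt\Lambda$. Inequality
\eqref{eq:pisier}, applied to the centred vector $Mw$, gives the first bound in
\eqref{eq:w}. The gradient of $\ip{w,Mw}$ is the transposed Jacobian applied to
$(M+M^\top)w$, and hence has norm $\prec\Lambda\fro M$. A second application of
\eqref{eq:pisier} completes the proof.
\end{proof}

We next build two noisy copies of $x$ from the counts. The use of sample
splitting and unbiased estimates of approximating polynomials is borrowed from
entropy estimation \cite{WY}.

\begin{lemma}\label{lem:copies}
At cost $N\gamma^{O(1)}$, and without knowledge of $\psi$, one can compute from
$y$ two vectors $\hat x^1,\hat x^2$ such that, for every deterministic
symmetric matrix $M$,
\begin{equation}\label{eq:copies}
\ip{T\hat x^1,MT\hat x^2}-\tr(MG_\psi)\prec\Lambda\fro M .
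\end{equation}
\end{lemma}

\begin{proof}
Split the counts by uniform thinning into $y=y^0+y^1+y^2$. Given $\eta$, the
$y_i^j$ are independent Poisson variables with means $\lambda e^{\eta_i}$,
where $\lambda=e^{\beta_0}/3$. We construct $\hat x^j$ so that
\begin{equation}\label{eq:decomp}
T\hat x^j=w+T\xi^j+b^j,\qquad |\xi^j|_\infty\prec1,\qquad
|b^j|\prec\sqrt\Lambda ,
\end{equation}
where the entries of $\xi^1$ and $\xi^2$ are independent and centred given
$(\beta,u,y^0)$.

\emph{Regression fits.} For a set $X$ of sites, let $V_X$ be the space of
vectors $(\theta_0+\ip{a_i,\theta})_{i\in X}$, and let $P_X$ be the orthogonal
projection onto it. Let $\hat v$ minimise
$\sum_{i\in X}(\lambda e^{v_i}-y_i^0v_i)$ over $V_X\cap[-R,R]^X$. This convex
problem has dimension at most $p+1$, and the ellipsoid method solves it at cost
$O(|X|\log N)$. The objective is $\lambda e^{-R}$-strongly convex. For every
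feasible $v$, first-order optimality therefore gives
\begin{equation}\label{eq:fit}
|\hat v-v|\le\lambda^{-1}e^R\,|P_X(y^0-\lambda e^{v})| .
\end{equation}
The vectors $v$ used below are feasible with overwhelming probability. The
complementary event does not affect the moment bounds, since
$|\hat v|_\infty\le R$.

\emph{Sites in $\cC$.} Consider a cube that contains a site $i_0\in\cC$, and
let $X$ be the union of its batches. Put $v_i=\ip{a_i,\beta}+u_{i_0}$. By the
choice of side length, $\eta_i-v_i=u_i-u_{i_0}\prec\gamma^{-1}$ throughout the
cube. Since $|X|\lesssim\gamma^2$, the vector $\lambda(e^\eta-e^v)$ has norm
$\prec1$ on $X$. The projected Poisson noise $P_X(y^0-\lambda e^\eta)$ also has
norm $\prec1$, by \eqref{eq:MZ}. Hence \eqref{eq:fit} gives
$|\hat v-v|\prec1$.

Extend $\hat v$ to the sites $i\in\cC$ of the cube, as an affine function of
$a_i$. For each batch, $(\hat v_i-v_i)^2$ is at most a constant times the sum
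of the squared errors over that batch. Averaging over the $\lceil\gamma^2\rceil$
disjoint batches shows $\hat v_i-v_i\prec\gamma^{-1}$. Clipping $\hat v_i$ to
$[-R,R]$ yields a pilot $\tilde\eta_i$ with
$\tilde\eta_i-\eta_i\prec\gamma^{-1}$.

Let $n=\lceil1/\tau\rceil$, and let $\sum_{l\le n}c_lt^l$ be the Taylor
polynomial of $\log t$ at $t=1$ of degree $n$. For $j=1,2$, define
\[
\hat\eta_i^j=\tilde\eta_i+\sum_{l=0}^nc_l\,
\frac{y_i^j(y_i^j-1)\cdots(y_i^j-l+1)}{(\lambda e^{\tilde\eta_i})^l}.
\]
Then $\hat\eta_i^j\prec1$. Its mean given $(\beta,u,y^0)$ is
$\tilde\eta_i+\sum_lc_le^{l(\eta_i-\tilde\eta_i)}$, which differs from $\eta_i$
by $\prec\gamma^{-n-1}\le1/N$. Let $\xi_i^j$ be the deviation of $\hat\eta_i^j$
from this mean.

Let $\hat x_\cC^j$ be the residual of the generalised least squares regression
of $\hat\eta^j$ on the covariates $A_\cC$, with weight matrix
$B_{\cC\cC}^{-1}$. We compute it in an orthonormal basis of the range of
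$A_\cC$. After multiplication by $T$, the regression applies $I-P$, where $P$
is a deterministic orthogonal projection of rank at most $p$. This removes
$A_\cC\beta$ exactly. The other part removed is $PT(u_\cC+\xi_\cC^j)$, up to
the bias above, and it has norm $\prec\sqrt\Lambda$ by \eqref{eq:w} and
\eqref{eq:MZ}. This proves \eqref{eq:decomp} on $\cC$.

\emph{Sites in $\cS$.} Use the fit on $X=\cS$, and now put
$v_i=\ip{a_i,\beta}+\sigma^2/2$. Then
\[
y_i^0-\lambda e^{v_i}=(y_i^0-\lambda e^{\eta_i})+\lambda e^{v_i}x_i .
\]
Apply \eqref{eq:MZ} to the first term. Apply \eqref{eq:w} to the second,
conditionally on $\beta$, recalling that $w=x$ on $\cS$. By \eqref{eq:fit}, we
get $|\hat v-v|\prec\sqrt\Lambda$. Set
\[
\hat x_i^j=\frac{y_i^j}{\lambda e^{\hat v_i}}-1,\qquad
\xi_i^j=\frac{y_i^j-\lambda e^{\eta_i}}{\lambda e^{v_i}} .
\]
Then $\hat x_i^j-x_i-\xi_i^j=\lambda^{-1}y_i^j(e^{-\hat v_i}-e^{-v_i})$, and
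this vector has norm $\prec\sqrt\Lambda$. This proves \eqref{eq:decomp} on
$\cS$.

\emph{The bilinear form.} Insert \eqref{eq:decomp} into \eqref{eq:copies}. The
term $\ip{w,Mw}$ is covered by \eqref{eq:w}. Since $\|T\|\le1$, inequalities
\eqref{eq:w} and \eqref{eq:MZ} give
$|M(w+T\xi^j)|\prec\sqrt\Lambda\,\fro M$. By Cauchy--Schwarz, the terms that
contain $b^1$ or $b^2$ are then $\prec\Lambda\fro M$. What remains is
\[
\ip{T\xi^1,M(w+T\xi^2)}+\ip{Mw,T\xi^2}.
\]
Both summands are $\prec\sqrt\Lambda\,\fro M$ by \eqref{eq:MZ}, applied
conditionally on $(\beta,u,y^0,y^2)$ and on $(\beta,u,y^0)$, respectively.
\end{proof}

The estimator is a least squares fit of $G_\psi$, with the trace replaced by a
single random probe. For Gaussian data, related estimating equations appear in
\cite{ACS}.

\begin{proposition}\label{prop:locate}
Assume Condition~\ref{cond} and put $\Delta=\gamma^2\Lambda^2=\gamma^{O(1)}$.
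At cost $N\gamma^{O(1)}$, one can compute from $y$ a point $\hat\psi$ such
that, for every true value $\psi\in\Theta$, the event $d(\hat\psi,\psi)>\Delta$
has negligible probability.
\end{proposition}

\begin{proof}
Draw $g\sim\cN(0,I)$ and define
\[
J(\psi')=|G_{\psi'}g|^2-2\ip{T\hat x^1,G_{\psi'}T\hat x^2}.
\]
Evaluating $J$ requires only the vector $Tg\sim\cN(0,\tilde B^{-1})$ and
products with $T^2=\tilde B^{-1}$ and $\Sigma_{\psi'}$. The matrix
$\Sigma_{\psi'}-K_{\psi'}$ is supported on $\cS\times\cS$. Dropping the pairs
of sites at distance above $\log^2N$ causes a negligible error and leaves
$N\gamma^{O(1)}$ entries. Each evaluation thus costs $N\gamma^{O(1)}$.
Interpolate $J$ as in Section~\ref{sec:prelim}, and let $\hat\psi$ minimise the
interpolant over a dyadic grid of $\Theta$ with mesh $\asymp N^{-1/2}$. This
grid has $O(N)$ points.

Write $h(\psi')=\fro{G_{\psi'}-G_\psi}$. Lemma~\ref{lem:geometry} gives
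$\fro{G_{\psi'}^2-G_\psi^2}\lesssim\Lambda h(\psi')$. For any matrix $M$ we
have $\ip{g,Mg}-\tr M\prec\fro M$. Combining this with Lemma~\ref{lem:copies}
for $M=G_{\psi'}-G_\psi$, we obtain
\[
J(\psi')-J(\psi)-h(\psi')^2\prec\Lambda h(\psi').
\]
With overwhelming probability, the left side is at most $\gamma\Lambda h(\psi')$
in absolute value at all grid points. By \eqref{eq:lip} and \eqref{eq:Gd}, the
grid point nearest to $\psi$ has $h\lesssim\Lambda$. Comparing $\hat\psi$ with
that point gives
\[
h(\hat\psi)^2-\gamma\Lambda h(\hat\psi)\lesssim\gamma\Lambda^2 .
\]
Hence $h(\hat\psi)\lesssim\gamma\Lambda$, and \eqref{eq:Gd} yields
$d(\hat\psi,\psi)\lesssim\gamma\Lambda^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

\emph{Reductions.} Round $\psi$ to a dyadic grid of mesh $\asymp N^{-c-1}$. By
\eqref{eq:lip}, generating $u$ from the rounded value changes the joint law by
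$O(N^{-c})$. The rounding is undone at the end, by a draw from $\Pi_0$
conditioned on the grid rectangle. By \eqref{eq:transfer}, we may therefore
assume that $\psi$ takes values in this \emph{fine grid}, which has
polynomially many points. For $m$ large enough, Lemma~\ref{lem:surrogate} and
\eqref{eq:transfer} also allow us to assume that the data come from the
surrogate model, and to target its posterior. Proposition~\ref{prop:locate}
remains valid there. If $y$ is not a count vector bounded by $e^{2R}$, which
has negligible probability, the algorithm returns an arbitrary point.

Compute $\hat\psi$ and put
\[
\cL(\psi')=\log Z(\psi')-\log Z(\hat\psi),\qquad
\Delta_1=10\gamma\Delta,\qquad H=\gamma^4\Delta_1^2,\qquad r=\frac1{16H}.
\]
Fix a large integer $q$. By Lemma~\ref{lem:W} and a union bound, with
overwhelming probability,
\begin{equation}\label{eq:good}
\E\big[|W(\psi_0,\psi_1)|^q\,\big|\,y\big]^{1/q}\le H\,d(\psi_0,\psi_1)
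\end{equation}
for all fine grid points $\psi_0,\psi_1$ within distance $\Delta_1$ of the true
$\psi$. In view of \eqref{eq:path}, $\cL$ is then $H$-Lipschitz on these
points, with respect to $d$.

\emph{A sketch of the distance.} For $k\le\lceil\log^2N\rceil$, draw
independent $g_k,g_k'\sim\cN(0,B^{-1})$. Let $F_k$ be a polynomial of degree
$O(\log N)$ that approximates $\psi'\mapsto\ip{g_k,K_{\psi'}g_k'}$ to within
$r$. The variable $\ip{g_k,(K_{\psi_0}-K_{\psi_1})g_k'}$ is
$\prec d(\psi_0,\psi_1)$, has variance $d(\psi_0,\psi_1)^2$, and has fourth
moment at most $9d(\psi_0,\psi_1)^4$. By the Paley--Zygmund inequality, its
absolute value is at least $d(\psi_0,\psi_1)/2$ with probability at least
$1/16$. Hence, with overwhelming probability,
\begin{equation}\label{eq:sketch}
\tfrac12d(\psi_0,\psi_1)-2r\le|F(\psi_0)-F(\psi_1)|_\infty
\le\gamma\,d(\psi_0,\psi_1)+2r
\end{equation}
for all pairs of fine grid points. From now on, we work on the event that
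\eqref{eq:good}, \eqref{eq:sketch} and $d(\hat\psi,\psi)\le\Delta$ all hold.

\emph{Grouping.} Divide $\Theta$ into dyadic cells of side
$\asymp r/(\gamma\sqrt N)$. For small $\tau$, these are coarser than the fine
grid. There are $N\gamma^{O(1)}$ cells, and by \eqref{eq:lip} each has
$d$-diameter at most $r$. Represent each cell by a corner $\psi'$, and keep it
if
\[
|F(\psi')-F(\hat\psi)|_\infty\le2\gamma\Delta .
\]
Let $\mathcal K$ be the union of the kept cells. By \eqref{eq:sketch},
$\mathcal K$ contains the true $\psi$ and lies within distance $\Delta_1$ of it.

Put two kept cells in the same group if their corners have the same integer
vector $\lfloor F/r\rfloor$. By \eqref{eq:sketch}, such corners are within
distance $6r$. A group therefore has diameter at most $8r$, and $\cL$ varies by
at most $1/2$ on it. On the kept corners, each $F_k$ ranges over an interval of
length $4\gamma\Delta$. The group is thus determined by the signs of
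$\gamma^{O(1)}$ polynomials $F_k-lr$, with $l\in\mathbb Z$. Now $n$ real
polynomials of degree at most $n'$ in two variables realise $O((nn')^2)$ sign
vectors \cite{PR}. Consequently there are only $\gamma^{O(1)}$ groups.

\emph{The envelope.} For $\psi'\in\mathcal K$, clip $W(\hat\psi,\psi')$ to
$[-b,b]$, where $b=2\gamma H\Delta_1$. By \eqref{eq:good}, this changes its
conditional mean by at most $b\gamma^{-q}$, which is negligible. Let
$\overline W(\psi')$ be the average of $\lceil\gamma b^2\rceil$ independent
clipped copies, generated with Lemma~\ref{lem:gibbs}. It costs
$N\gamma^{O(1)}$, and its mean is $\cL(\psi')$ up to a negligible error. By
Hoeffding's inequality, it lies within $1/2$ of $\cL(\psi')$ with overwhelming
probability.

Compute $\overline W$ at one point of each group, and let $\ell(\psi')$ be the
value obtained for the group of $\psi'$. With overwhelming probability,
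\[
|\cL(\psi')-\ell(\psi')|\le1\qquad\text{for all }\psi'\in\mathcal K .
\]

\emph{Rejection.} Propose $\psi'$ from the measure proportional to
$\mathbf 1_{\mathcal K}\,e^{\ell}\,\Pi_0$. This is possible because $\ell$ is
constant on each cell. To decide on acceptance we use the Poisson product
device \cite{BPRF,CCDR}. Draw $n\sim\mathrm{Poisson}(4)$ and independent copies
$V_1,\dots,V_n$ of
\[
V=\tfrac14\big(\overline W(\psi')-\ell(\psi')+2\big),
\]
clipped to $[0,1]$. With overwhelming probability the clipping has no effect.
Accept with probability $V_1\cdots V_n$. Up to a negligible error, the overall
probability of accepting $\psi'$ is
\[
\exp\big(4(\E V-1)\big)=\exp\big(\cL(\psi')-\ell(\psi')-2\big)\ge e^{-3}.
\]
The accepted value thus has law proportional to
$\mathbf 1_{\mathcal K}\,Z\,\Pi_0$, again up to a negligible error. This is the
posterior of $\psi$ conditioned on $\mathcal K$. We cap $n$ and the number of
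trials, here and in all other rejection steps, at $\log^2N$. This too has a
negligible effect.

\emph{Conclusion.} The set $\mathcal K$ is computed from $y$ and independent
random numbers. Taking expectations over both, on the whole probability space,
\[
\E\,\Pi(\psi\notin\mathcal K\mid y)=\Pr(\psi\notin\mathcal K),
\]
and the right side is negligible. Conditioning on $\mathcal K$ therefore adds a
negligible amount to the mean error. Finally, draw $(\beta,u)$ given the
accepted hyperparameter by Lemma~\ref{lem:gibbs}. The mean error is
$O(N^{-c})$. The total cost is $N\gamma^{O(1)}=N^{1+O(\tau)}$, which is
$O(N^{1+\varepsilon})$ for $\tau$ small enough. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), apply Theorem~\ref{thm:main} with a larger constant $c'$ in place of
$c$. Let $\mathcal B$ be the set of data for which the error exceeds $N^{-c}$.
By Markov's inequality, $\mathcal B$ has probability $O(N^{c-c'})$ under
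\eqref{eq:model}. The parameters $(\psi,\beta)$ within Euclidean distance
$N^{-c-1}$ of $(\psi^\dagger,\beta^\dagger)$ have prior mass
$\gtrsim N^{-(c+1)(p+2)}$. Their data laws are within $O(N^{-c})$ of the law at
$(\psi^\dagger,\beta^\dagger)$. This follows from \eqref{eq:lip} and the fact
that two Poisson laws differ in total variation by at most the difference of
their means. The probability of $\mathcal B$ at $(\psi^\dagger,\beta^\dagger)$
is therefore $O(N^{-c}+N^{c-c'+(c+1)(p+2)})$, and it suffices to take $c'$
large.

For (b), condition $\Pi_0$ on a compact rectangle of mass at least
$1-\delta/3$, and use \eqref{eq:transfer}.
\end{proof}

\begin{thebibliography}{CCDR26}\small
\bibitem[ABPS14]{ABPS} S.~Agapiou, J.~Bardsley, O.~Papaspiliopoulos, A.~Stuart.
Analysis of the Gibbs sampler for hierarchical inverse problems.
\emph{SIAM/ASA J. Uncertain. Quantif.} 2 (2014).
\bibitem[AC93]{AC} J.~Albert, S.~Chib. Bayesian analysis of binary and
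polychotomous response data. \emph{J. Amer. Statist. Assoc.} 88 (1993).
\bibitem[ACS17]{ACS} M.~Anitescu, J.~Chen, M.~Stein. An inversion-free
estimating equations approach for Gaussian process models.
\emph{J. Comput. Graph. Statist.} 26 (2017).
\bibitem[ALZ24]{ALZ} F.~Ascolani, H.~Lavenant, G.~Zanella. Entropy contraction
of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\bibitem[BC09]{BC} A.~Belloni, V.~Chernozhukov. On the computational complexity
of MCMC-based estimators in large samples. \emph{Ann. Statist.} 37 (2009).
\bibitem[BGL14]{BGL} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and
Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BPRF06]{BPRF} A.~Beskos, O.~Papaspiliopoulos, G.~Roberts, P.~Fearnhead.
Exact and computationally efficient likelihood-based estimation for discretely
observed diffusion processes. \emph{J. R. Stat. Soc. B} 68 (2006).
\bibitem[CCDR26]{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis, A.~Rakhlin.
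High-accuracy sampling for diffusion models and log-concave distributions.
arXiv:2602.01338.
\bibitem[CCLZ26]{CCLZ} F.~Chen, S.~Chewi, J.~Lu, M.~Zhang. High-accuracy
simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
\bibitem[CRS06]{CRS} O.~Christensen, G.~Roberts, M.~Sk\"old. Robust Markov
chain Monte Carlo methods for spatial generalized linear mixed models.
\emph{J. Comput. Graph. Statist.} 15 (2006).
\bibitem[Dev86]{Dev} L.~Devroye. \emph{Non-Uniform Random Variate Generation}.
Springer, 1986.
\bibitem[DTM98]{DTM} P.~Diggle, J.~Tawn, R.~Moyeed. Model-based geostatistics.
\emph{J. R. Stat. Soc. C} 47 (1998).
\bibitem[FW06]{FW} S.~Fr\"uhwirth-Schnatter, H.~Wagner. Auxiliary mixture
sampling for parameter-driven models of time series of counts with applications
to state space modelling. \emph{Biometrika} 93 (2006).
\bibitem[GM98]{GM} A.~Gelman, X.-L.~Meng. Simulating normalizing constants:
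from importance sampling to bridge sampling to path sampling.
\emph{Statist. Sci.} 13 (1998).
\bibitem[GS91]{GS} L.~Greengard, J.~Strain. The fast Gauss transform.
\emph{SIAM J. Sci. Stat. Comput.} 12 (1991).
\bibitem[KMS24]{KMS} Y.~Kazashi, E.~M\"uller, R.~Scheichl. Multigrid Monte
Carlo revisited: theory and Bayesian inference. arXiv:2407.12149.
\bibitem[KS26]{KS} R.~Kutri, R.~Scheichl. Fast-mixing Markov chains without
gradients. arXiv:2606.27564.
\bibitem[LBP25]{LBP} M.~Lou, G.~Bresler, A.~Pananjady. Efficient reductions
from a Gaussian source with applications to statistical-computational
tradeoffs. Preprint, 2025.
\bibitem[LST21]{LST} Y.~T.~Lee, R.~Shen, K.~Tian. Structured logconcave
sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[MA10]{MA} I.~Murray, R.~Adams. Slice sampling covariance
hyperparameters of latent Gaussian models. \emph{NeurIPS}, 2010.
\bibitem[NW24]{NW} R.~Nickl, S.~Wang. On polynomial-time computation of
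high-dimensional posterior measures by Langevin-type algorithms.
\emph{J. Eur. Math. Soc.} 26 (2024).
\bibitem[Ope26]{OAI} OpenAI. Subpolynomial query complexity for
well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem[Pis86]{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach
spaces. \emph{Lecture Notes in Math.} 1206, Springer, 1986.
\bibitem[PR93]{PR} R.~Pollack, M.-F.~Roy. On the number of cells defined by a
set of polynomials. \emph{C. R. Acad. Sci. Paris} 316 (1993).
\bibitem[RMC09]{RMC} H.~Rue, S.~Martino, N.~Chopin. Approximate Bayesian
inference for latent Gaussian models by using integrated nested Laplace
approximations. \emph{J. R. Stat. Soc. B} 71 (2009).
\bibitem[SSO21]{SSO} F.~Sch\"afer, T.~Sullivan, H.~Owhadi. Compression,
inversion, and approximate PCA of dense kernel matrices at near-linear
computational complexity. \emph{Multiscale Model. Simul.} 19 (2021).
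\bibitem[TW05]{TW} A.~Toselli, O.~Widlund. \emph{Domain Decomposition Methods:
Algorithms and Theory}. Springer, 2005.
\bibitem[WK26]{WK} P.~Wiemann, M.~Katzfuss. Scalable sparse autoregressive
variational inference for non-Gaussian spatial fields. arXiv:2610.13656.
\bibitem[WY16]{WY} Y.~Wu, P.~Yang. Minimax rates of entropy estimation on large
alphabets via best polynomial approximation.
\emph{IEEE Trans. Inform. Theory} 62 (2016).
\bibitem[Zha04]{Zhang} H.~Zhang. Inconsistent estimation and asymptotically
equal interpolations in model-based geostatistics.
\emph{J. Amer. Statist. Assoc.} 99 (2004).
\bibitem[ZK21]{ZK} D.~Zilber, M.~Katzfuss. Vecchia--Laplace approximations of
generalized Gaussian processes for big non-Gaussian spatial data.
\emph{Comput. Statist. Data Anal.} 153 (2021).
\end{thebibliography}

\appendix
\section{Technical Auxiliary Results}\label{app}

We use two standard moment inequalities, both for $q\ge2$. If $\zeta$ is a
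standard Gaussian vector and $f$ is a smooth vector-valued function with
Jacobian $Df$, the Maurey--Pisier inequality \cite{Pis} gives
\begin{equation}\label{eq:pisier}
\E|f(\zeta)-\E f(\zeta)|^q\le C_q\,\E\fro{Df(\zeta)}^q .
\end{equation}
If $\xi$ has independent centred entries and $M$ is a deterministic matrix,
symmetrisation and the Khintchine--Kahane inequality give
\begin{equation}\label{eq:MZ}
\E|M\xi|^q\le C_q\,\fro M^q\,\E|\xi|_\infty^q .
\end{equation}

The last lemma supplies the linear algebra. The factorisation in its proof is a
variant of the fast Gauss transform \cite{GS}. The preconditioner is a nested
additive Schwarz method \cite{TW}, arranged so that the sites need not be
evenly spread.

\begin{lemma}\label{lem:algebra}
Assume Condition~\ref{cond}. Let $K$ be a convex combination of two matrices
$K_\psi$, and put $C=K+AA^\top+\gamma^{-1}I$. On any subset of the sites, each
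of the following costs $N\gamma^{O(1)}$:
\begin{enumerate}
\item applying $K$, $B^{-1}$ or $C^{-1}$, with negligible error in operator
norm;
\item drawing a centred Gaussian vector with covariance $K$, $C$ or $B^{-1}$,
or drawing $(\beta,u)$ given $z\in[-R,R]^N$, with negligible error in total
variation.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A sparse factor.} Restrict the integral \eqref{eq:matern} to
$N^{-k}\le t\le k\log N$, with $k$ a large constant. Apply Gauss--Legendre
quadrature with $O(\log N)$ nodes on each dyadic interval. The integrand is
analytic and bounded by $|t|^{\nu-1}$ for $\operatorname{Re}t>0$, so the error
is negligible uniformly in $x$. The result is a positive combination of
$O(\log^2N)$ Gaussian kernels. For each of them,
\[
e^{-|x-x'|^2/(2h^2)}=\Big(\frac2{\pi h^2}\Big)^{D/2}
\int_{\R^D}e^{-|x-v|^2/h^2}\,e^{-|x'-v|^2/h^2}\,dv .
\]
Replace this integral by a lattice sum of spacing $h/\log N$, and set each
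factor to zero beyond distance $h\log N$. By Poisson summation and the Gaussian
tail bound, the error is $O(e^{-\Omega(\log^2N)})$. Hence $K=\Phi\Phi^\top$ up
to a negligible error, where $\Phi$ has polylogarithmically many non-zero
entries in each row. This gives fast products with $K$.

\emph{Localisation in space.} For $h\le1$ and a set $X$ of sites, let $K_X^h$
be the kernel matrix with spectral density $(h^{-2}+|\xi|^2)^{-\alpha}$, and
put $B_X^h=I+K_X^h$. Then $B_X^1\asymp B_{XX}$. The reproducing kernel norm
satisfies $\|f\|_h^2\asymp h^{-2\nu}\|f(h\,\cdot)\|_{H^\alpha}^2$, and
\begin{equation}\label{eq:ridge}
\ip{v,(B_X^h)^{-1}v}=\min_f\Big\{\|f\|_h^2+\sum_{i\in X}(v_i-f(s_i))^2\Big\}.
\end{equation}
For $j\in\mathbb Z^D$, let $X_j$ consist of the sites of $X$ in the cube
$h(j+[-1,1]^D)$. We claim that
\begin{equation}\label{eq:schwarz}
(B_X^h)^{-1}\asymp\sum_j(B_{X_j}^h)^{-1},
\end{equation}
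where the summands are extended by zero.

To see this, take a smooth partition of unity $(\chi_j)$ subordinate to these
cubes, and smooth cut-offs $\tilde\chi_j$ equal to one on them. Choose both
families as rescaled translates of fixed compactly supported functions. Then
\[
\Big\|\sum_j\chi_jf_j\Big\|_h^2\lesssim\sum_j\|f_j\|_h^2,\qquad
\sum_j\|\tilde\chi_jf\|_h^2\lesssim\|f\|_h^2 .
\]
Indeed, after scaling to $h=1$, the Leibniz rule and bounded overlap give these
bounds for Sobolev spaces of integer order. Interpolation gives them for order
$\alpha$. Now let $f_j$ minimise \eqref{eq:ridge} on $X_j$. Inserting
$f=\sum_j\chi_jf_j$ into the problem on $X$, and using convexity of the square,
proves $\lesssim$ in \eqref{eq:schwarz}. Conversely, let $f$ be the minimiser
on $X$. Inserting $\tilde\chi_jf$ into the problem on $X_j$ and summing over
$j$ proves $\gtrsim$.

\emph{Passing to a finer scale.} Uniformly in $\xi$,
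\[
(h^{-2}+|\xi|^2)^{-\alpha}\asymp(\gamma^2h^{-2}+|\xi|^2)^{-\alpha}
+\mathbf 1\{h|\xi|_\infty\le\lceil\gamma\rceil\}\,(h^{-2}+|\xi|^2)^{-\alpha}.
\]
The kernel of the last term is a constant multiple of
\[
h^{2\nu}\int_{|\omega|_\infty\le\lceil\gamma\rceil}
(1+|\omega|^2)^{-\alpha}\cos\ip{\omega,(x-x')/h}\,d\omega .
\]
For sites in $X_j$ we have $|x-x'|_\infty\le2h$, so the integrand is analytic
and bounded in a complex strip of fixed width. Apply Gauss--Legendre quadrature
with $O(\log N)$ nodes per axis on each unit cube. This approximates the kernel
matrix, to within $1/2$ in operator norm, by $U_jU_j^\top$, where $U_j$ has
$n=O((\gamma\log N)^D)$ columns of sines and cosines. The identity matrix
absorbs the error, so
\begin{equation}\label{eq:lowrank}
B_{X_j}^h\asymp B_{X_j}^{h/\gamma}+U_jU_j^\top .
\end{equation}

\emph{The preconditioner.} If $Nh^{2\nu}\le1$, then $B_X^h\asymp I$ and we set
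$P_X^h=I$. Otherwise define recursively
\[
P_X^h=\sum_j\Big((P_{X_j}^{h/\gamma})^{-1}+U_jU_j^\top\Big)^{-1},
\]
summing over the non-empty $X_j$. Starting from $h=1$, the recursion has depth
at most $1+1/(2\nu\tau)$. By \eqref{eq:schwarz} and \eqref{eq:lowrank}, each
level loses a constant factor. Hence $P_X^1\asymp B_{XX}^{-1}$, with constants
that depend on $\tau$ but not on $N$.

Each summand is applied through the identity
\[
(P^{-1}+UU^\top)^{-1}=P-PU(I+U^\top PU)^{-1}U^\top P,
\]
with $PU$ and the $n\times n$ inverse stored. Every site occurs in a bounded
number of subproblems. Construction and application thus cost
$O(Nn^3\log N)=N\gamma^{O(1)}$, including the sorting of sites into cubes. One
more use of the identity, with $U=A$, gives a preconditioner for $C$ with
condition number $O(\gamma)$. Preconditioned Richardson iteration then applies
$B^{-1}$ or $C^{-1}$ in $O(\gamma\log N)$ steps. The resulting maps are linear,
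which proves the first assertion.

\emph{Gaussian draws.} For standard Gaussian $\zeta$, the vector $\Phi\zeta$
has covariance $K$ up to a negligible error. Adding independent Gaussian terms
gives covariances $C$ and $B$, and a solve turns covariance $B$ into $B^{-1}$.
The conditional draw uses the formula in the proof of Lemma~\ref{lem:gibbs}. In
each case the output is Gaussian, and its mean and covariance have negligible
errors.

These errors are also negligible in total variation, because the target
covariances are bounded below by $N^{-O(1)}I$. It suffices to check this for
$K$, since the other precision matrices are then polynomially bounded too. Any
$v\in\R^N$ is interpolated by a sum of disjoint smooth bumps of radius
$N^{-c}/2$, whose squared $H^{\lceil\alpha\rceil}$ norm is at most
$N^{O(1)}|v|^2$. The quantity $\ip{v,K^{-1}v}$ is the least squared reproducing
kernel norm of an interpolant of $v$. Hence $\|K^{-1}\|\le N^{O(1)}$.
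\end{proof}

\end{document}
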